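# Offline Contextual Bayesian Optimization with Unknown Task Difficulty

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline contextual optimization, an agent with a simulator chooses which tasks and actions to evaluate and must return a good action for each task. Choosing tasks well requires a model of their difficulty, and a wrong model can make active selection harmful. We show that the price of not knowing the model is additive. Suppose that $K$ arbitrary Gaussian process models are available, and that the reward is described by an unknown patchwork of $J$ of them. For a deterministic simulator, our algorithm matches the cost of every method that knows the patchwork and certifies its answer task by task, up to logarithmic factors and $\widetilde O((1+J\log K)/\epsilon)$ runs of a single-task optimizer. Its policy is $\epsilon$-optimal even if all the models are wrong. With noise, it attains the best allocation of accuracy across tasks for the unknown kernel. Lower bounds show that the additive term and the extra cost of noise are both unavoidable.

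## 1 Introduction

Offline contextual optimization is the problem of learning a map from tasks to actions using a simulator that can be run on any task. Char et al. [2019] studied it with tokamak control in mind and made two observations. Because tasks differ in difficulty, choosing them actively can save many evaluations. However, when the Gaussian process (GP) model misjudges that difficulty, active choice can lose to uniform allocation. They suggested that model selection therefore matters even more here than in ordinary Bayesian optimization (BO). Their theorem, like the later guarantees for this setting, assumes that the model is given. This assumption fails in two typical situations:

- **Unknown Lengthscale Function.** The lengthscale of the reward varies with the task, as in the kernel of Char et al. [2019]. Even a coarse grid over the coefficients of this variation gives exponentially many candidate kernels.
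- **Unknown Regimes.** The tasks fall into regimes, such as stable and unstable plasma states. A simple model describes each regime, but neither the models nor the boundaries are known.

In both cases, different candidates call for different experiments. Running each candidate's experiments multiplies the cost by the number of candidates. Using the most conservative candidate gives up the savings from the easy tasks.

In this paper, we avoid both costs. With noiseless evaluations, our algorithm uses

$$
\widetilde O\Big(\text{cost of a certificate when the model is known}\;+\;\frac{1+J\log K}{\epsilon}\times\text{cost of solving one task}\Big)
$$

evaluations, where $K$ is the number of candidate models and $J$ is the number of regimes. The certificate in the first term may be chosen with knowledge of the reward function itself, and it may use arbitrary linear measurements. No smoothness, stationarity or nesting of the kernels is assumed.

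The main idea is that no model proposes experiments. We sample at random among the comparisons that are still unresolved, and prove that such a sample serves every kernel at once. The models then vote on which comparisons to close, and each vote is audited by solving a few random tasks.

## 2 Related Work

Early algorithms for this setting were based on knowledge gradients [Pearce and Branke, 2018] and Thompson sampling [Char et al., 2019]. Li et al. [2023] obtained a sample complexity of order $\gamma_T/\epsilon^2$, up to the confidence parameter, with a guarantee that is uniform over tasks. Here $\gamma_T$ is the maximum information gain. For unstructured rewards, Shahverdikondori et al. [2026] showed that the optimal rate is governed by the $2/3$-norm of the task weights. Brunskill et al. [2026] gave design-dependent bounds for known linear features. In Section 4 we recover the first two rates, for weighted regret, without knowing the model. Theorem 3(c) shows that the noisy designs available for a known model cannot be matched in general.

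For a single objective, unknown lengthscales have been handled by enlarging the function class or by balancing several learners [Berkenkamp et al., 2019, Ziomek et al., 2024]. For $K$ arbitrary priors, Ziomek et al. [2025] prove a cumulative regret bound with leading term $\widetilde O(\sqrt{KT\max_j\gamma_T^{j}})$. In terms of samples, this is $K$ times the cost of the hardest prior. Our leading term involves only the true model.

Our benchmark follows certified Lipschitz optimization [Bachoc et al., 2021]. Instance-dependent bounds for Matérn bandits appear in Shekhar and Javidi [2022]. Random exploration of a shrinking domain was analyzed by Salgia et al. [2024], and Krieg and Ullrich [2021] compared random evaluations with linear measurements in $L_2$.

Several of our tools come from learning theory. Sampling, inferring a constant fraction of the answers, and recursing is the scheme of Kane et al. [2017]; see also Zhang and Chaudhuri [2014]. Our leave-one-out argument is in the spirit of Cohen et al. [2015]. The audits simulate the equivalence queries of Angluin [1988]. The vote combines halving [Littlestone, 1988] with specialists [Freund et al., 1997] and entropy projections [Herbster and Warmuth, 2001].

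## 3 Audited Sampling for Multi-Task Optimization

### 3.1 Preliminaries

Let $\mathcal X$ and $\mathcal A$ be finite sets of tasks and actions, with $|\mathcal A|\ge2$, and let $\omega$ be a known probability distribution on $\mathcal X$. Evaluating $(x,a)$ returns $f(x,a)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma\ge0$ is known. Define the gaps, and the regret of a policy $h:\mathcal X\to\mathcal A$, by

$$
\Delta(x,a)=\max_b f(x,b)-f(x,a),\qquad R(h)=\sum_x\omega(x)\,\Delta(x,h(x)).
$$

Fix $\epsilon,\delta\in(0,1/2)$ and put

$$
L=\log\frac{|\mathcal X||\mathcal A|(1+\sigma)}{\epsilon\delta},\qquad \Lambda=C_0L,\qquad \beta=1+\sqrt{2\Lambda},\qquad B=112\beta ,
$$

where $C_0$ is a large absolute constant. We write $C,c$ for positive absolute constants, and $\widetilde O$ hides powers of $L$.

**Standing assumptions.** All gaps are at most 1. We are also given a *solver*, which is any single-task optimizer that sees $f$ only through evaluations. On input $(x,\tau)$ it uses at most $S(\tau)$ fresh evaluations, and with probability at least $1/2$ it returns an action with gap at most $\tau$. Exhaustive search is always a solver. BO with conservative hyperparameters is usually a much cheaper one. Define

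$$
\mathsf S=\frac1\epsilon+\frac{\sigma^2}{\epsilon^2}+\max_{\epsilon/4\le\tau\le1}\frac{\tau}{\epsilon}\,S(\tau/8).
$$

**Models.** A *dictionary* is a list of $K$ models. Model $j$ consists of a region $\mathcal X_j\subseteq\mathcal X$, together with a mean $\mu_j$ and a kernel $k_j$ on $\mathcal X_j\times\mathcal A$. Each model is declared to be either a *prior model* or a *norm model*. A *patchwork* is a set of $J$ models of the same kind whose regions partition $\mathcal X$. It *fits* $f$ in the following cases:

- For prior models, the restrictions of $f$ to the regions are independent draws from $GP(\mu_j,k_j)$.
- For norm models, $f$ is fixed, and on each region $f-\mu_j$ has norm at most 1 in the reproducing kernel Hilbert space of $k_j$.

The case $J=1$ covers a single kernel that correlates all the tasks.

**Certificates.** Fix a patchwork. Let $k$ be its block-diagonal kernel and let $\phi(z)=k(z,\cdot)$. A *measurement* is the exact value of a linear combination $\sum_z c_zf(z)$, and we identify it with the vector $\sum_zc_z\phi(z)$. After measurements spanning a subspace $V$, the posterior standard deviation of $f(x,a)-f(x,b)$ is

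$$
s_V(x;a,b)=\operatorname{dist}\big(\phi(x,a)-\phi(x,b),\,V\big).
$$

The uncertainty that still matters in task $x$ is

$$
e_V(x)=\max_{a,b}\big[B\,s_V(x;a,b)-\Delta(x,a)-\Delta(x,b)\big]\ \ge 0 .
$$

Define

$$
\mathsf C(\alpha)=\min\Big\{\dim V:\sum_x\omega(x)e_V(x)\le\alpha\Big\},\qquad
\mathsf C(\tau,p)=\min\big\{\dim V:\omega\{e_V>\tau\}\le p\big\}.
$$

These quantities depend on $f$, so they benefit from large gaps as well as from small weights and correlations. Markov's inequality gives $\mathsf C(\tau,\alpha/\tau)\le\mathsf C(\alpha)$.

### 3.2 Audited Task Sampling

Audited Task Sampling (ATS) keeps an incumbent action $h(x)$ for every task and improves it through the levels $\tau_i=(7/8)^i$. Let $H$ be the least integer with $\tau_H\le\epsilon/4$, and put

$$
\rho=\Big\lceil2(1+\log|\mathcal A|)\log\frac{4H(1+\log|\mathcal A|)}{\epsilon}\Big\rceil,\qquad \eta=\frac{\epsilon}{3000H^2\rho}.
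$$

Thus $H=O(L)$ and $\rho=O(L^2)$. Fix an ordering of $\mathcal A$.

---

**Algorithm 1** Audited Task Sampling

Choose $h$ arbitrarily. For each level $i=0,\dots,H-1$, with $\tau=\tau_i$:

1. *Open* every task that has not been retired, and give it the list $\mathcal A_x=\mathcal A$.
2. While the open tasks have weight greater than $\epsilon/(4H\tau)$, perform a *round*. Obtain labels from Algorithm 2, and for each open task $x$:
   - If some action is labeled $+$, *promote* the first such action to be $h(x)$, and close $x$.
   - Otherwise delete the actions labeled $-$ from $\mathcal A_x$, and close $x$ if its list is empty.
3. Retire the tasks that are still open.

**Output:** $h$.

---

Within a round, a *comparison* is a pair $z=(x,a)$ with $x$ open and $a\in\mathcal A_x$. Its value is $g(z)=f(x,a)-f(x,h(x))$, and one observation of this value costs two evaluations. Let $\pi$ be the distribution that draws an open task proportionally to $\omega$ and then a uniform action from its list.

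---

**Algorithm 2** Labels for one round

Let $r=\lceil1+2\sigma^2B^2/\tau^2\rceil$. For $M=1,2,4,\dots$, make the following *attempt*, starting with all models available.

1. **Sample.** Draw $M$ comparisons independently from $\pi$ and observe each $r$ times.
2. **Predict.** For each comparison in its region, each model computes the GP posterior mean $m$ and standard deviation $s$ of $g$. A prior model uses all past evaluations in its region, and a norm model uses only those from step 1. The model says $+$ if $m-\beta s\ge3\tau/8$. Otherwise it says $-$ if $m+\beta s\le\tau/2$. Otherwise, or if the data are impossible under the model, it abstains.
3. **Vote.** For $w\in[0,1]^K$, let $W(z)$ be the total weight of the models that label $z$. Among weights supported on the available models, minimize
$$
F(w)=\sum_j\big[w_j\log(Kw_j)-w_j+1/K\big]\quad\text{subject to}\quad\mathbb E_\pi\min(1,W)\ge7/8 .
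$$
Give every comparison with $W(z)\ge1/2$ its weighted majority label.
4. **Audit.** For each $u=0,\dots,i$, draw $\lceil\Lambda\tau_u/\eta\rceil$ tasks from $\omega$. For each drawn task $x$ that is open:
   - If it has an action labeled $+$, test the first one.
   - Otherwise, if $u=i$, run the solver on $(x,\tau/8)$, and test the returned action if it is labeled $-$.

   A test averages $\lceil1+256\sigma^2\Lambda/\tau_u^2\rceil$ fresh observations of $g$. It *refutes* $+$ if the average is below $3\tau/8-\tau_u/8$. It refutes $-$ if the average is above $\tau/2+\tau_u/8$.
5. If nothing is refuted, return the labels. Otherwise make all models that gave a refuted label unavailable, and go to step 3.

Abandon the attempt if step 3 is infeasible, or as soon as its audits would exceed $2rM$ evaluations in total.

---

To guarantee termination, let $r_0=\lceil1+8\sigma^2\Lambda/\epsilon^2\rceil$ and $T_0=|\mathcal X||\mathcal A|r_0$. If ATS reaches $T_0$ evaluations, it stops, evaluates every pair $r_0$ more times, and returns the empirically best policy.

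The algorithm is not told $J$, and it never enumerates patchworks. Its computations are GP regressions and convex programs in $K$ variables.

**Theorem 1.** *Let $\epsilon'=\epsilon/(128H)$.*

*(a) For every dictionary, whether or not any patchwork fits, ATS returns a policy with $R(h)\le\epsilon$ with probability at least $1-\delta$.*

*(b) If a patchwork of $J$ models fits $f$, then with probability at least $1-\delta$ the total number of evaluations, including the solver's, satisfies*

$$
T\le CL^5\max_{\epsilon/4\le\tau\le1}\Big(1+\frac{\sigma^2}{\tau^2}\Big)\mathsf C\Big(\tau,\frac{\epsilon'}{\tau}\Big)+CL^9(1+J\log K)\,\mathsf S. \tag{1}
$$

*In particular, when $\sigma=0$,*

$$
T=\widetilde O\big(\mathsf C(\epsilon')+(1+J\log K)\,\mathsf S\big). \tag{2}
$$

*For random $f$, the bound $\delta$ applies to the event that the standing assumptions hold and the conclusion fails.*

The proof is in Appendix A. Part (a) says that a bad model can cost evaluations but cannot corrupt the answer. In part (b), the size of the dictionary never multiplies the complexity of the true model.

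### 3.3 Lower Bounds

We first show that $\mathsf C$ is a lower bound for every kernel. An *$\alpha$-certifying method* knows the patchwork and makes measurements adaptively. It returns a policy $h$ and error bars $b(x)\ge0$ with $\sum_x\omega(x)b(x)\le\alpha/2$. The bars are *valid* if $\Delta(x,h(x))\le b(x)$ for all $x$.

**Theorem 2.** *Fix a patchwork that fits $f$ and an $\alpha$-certifying method.*

*(a) For prior models, suppose the bars are valid with probability at least $1-e^{-CL}$. The method may be randomized. Then with probability at least $1-2\delta$ it makes at least $\mathsf C(\alpha)$ measurements.*

*(b) For norm models, suppose the method is deterministic and its bars are valid whenever the norms on all regions are at most $B+1$. Then it makes at least $\mathsf C(\alpha)$ measurements on $f$.*

The next result concerns the other features of (1), and it does not require error bars. Say that an algorithm *succeeds with $T$ evaluations* if, on every $f$ with gaps at most 1 that some patchwork fits, it stops within $T$ evaluations and has $R(h)\le\epsilon$ with probability at least $0.9$.

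**Theorem 3.** *Let $q$ and $1/(8\epsilon)$ be positive integers. Each statement below holds for some dictionary of norm models with $J=1$.*

*(a) **The additive term is necessary.** For any $|\mathcal A|$ and $\sigma$, one can have $\mathsf C(0)\le1$ and $\log K\le q\log(|\mathcal A|/\epsilon)$, while success requires $T\ge cq|\mathcal A|(1/\epsilon+\sigma^2/\epsilon^2)$.*

*(b) **Adaptive task choice is necessary.** With $\sigma=0$ and two actions, ATS can succeed with $\widetilde O(q+1/\epsilon)$ evaluations, while every algorithm whose task sequence is independent of $f$ requires $T\ge cq/\epsilon$.*

*(c) **The noise factor is necessary.** With $\sigma=1$ and two actions, one can have $\mathsf C(0)\le2q$ and $K=O(q/\epsilon^2)$, while success requires $T\ge cq/\epsilon^2$. An algorithm told the true model succeeds with $O(q\log 2q)$ evaluations.*

Both theorems are proved in Appendix B. With exhaustive search as the solver, Theorem 3(a) matches the second term of (1) up to logarithmic factors. Part (c) shows that the two kinds of simulator differ. Without noise, ignorance of the model has the additive price in (2). With noise, it can multiply the cost by nearly $1/\epsilon^2$, however large $q$ is.

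## 4 Adapting to Variation in Difficulty

A planner who knew the kernel could assign a tolerance to each part of the task space, allowing more error where accuracy is expensive or matters little. ATS competes with all such assignments. For $Q\subseteq\mathcal X$, let $N_Q(t)$ be the least dimension of a subspace within distance $t/(2B)$ of every $\phi(z)$ with $z\in Q\times\mathcal A$.

**Corollary 4.** *Take any partition of $\mathcal X$ into sets $Q$, and any tolerances $t_Q>0$ with $\sum_Q\omega(Q)t_Q\le\epsilon'$. The maximum in (1) is at most*

$$
\sum_{Q:\,t_Q\le1}\big(1+\sigma^2/t_Q^2\big)\,N_Q(t_Q).
$$

Appendix C contains the proof and the calculations for the following cases.

**Earlier rates.** Let $\sigma=1$. If $k\le1$, the trivial partition gives $\widetilde O(\gamma_t/\epsilon^2)$ for any $t$ with $\gamma_t/t\le c(\epsilon'/B)^2$, where $\gamma_t$ is the information gain of the true kernel. The partition into single tasks gives $\widetilde O(|\mathcal A|\,\|\omega\|_{2/3}^2/\epsilon^2)$.

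**Parametric lengthscale functions.** Suppose the true kernel lies on a grid with $G$ values for each of $P$ hyperparameters. Not knowing it adds only $\widetilde O(P\log G)\cdot\mathsf S$ evaluations.

**Piecewise stationary rewards.** Let $\mathcal X$ and $\mathcal A$ be dyadic grids in unit cubes of dimensions $d_X,d_A\ge1$, let $d=d_X+d_A$, and let $\omega$ be uniform. Pair every dyadic cube of tasks with the Matérn-$\nu$ kernels whose dyadic lengthscales lie between $\ell_{\min}$ and the side of the cube. This dictionary has size $O(|\mathcal X|\log(2/\ell_{\min}))$. If a patchwork with lengthscale $\ell(x)$ at task $x$ fits $f$, then

$$
T=\widetilde O\Big(\epsilon^{-\kappa}\Big[\sum_x\omega(x)\,\ell(x)^{-d/(\kappa+1)}\Big]^{\kappa+1}+(1+J\log K)\,\mathsf S\Big). \tag{3}
$$

Here $\kappa=d/\nu$ for $\sigma=0$ and $\kappa=2+d/\nu$ for $\sigma=1$, and the hidden factors depend on $d$ and $\nu$. The corresponding bound for one conservative stationary kernel is $\epsilon^{-\kappa}\max_x\ell(x)^{-d}$. ATS replaces this maximum by a power mean, without knowing the regions or the lengthscales.

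For $\sigma=1$, take a solver with the usual single-task rate $S(\tau)=\widetilde O(\tau^{-2-d_A/\nu})$ [Vakili et al., 2021]. The second term of (3) is then of lower order as $\epsilon\to0$.

## 5 Conclusion

We have shown that task difficulty need not be known in order to be exploited. Random sampling among unresolved comparisons serves all kernels simultaneously, and a small number of solved tasks determines which predictions to trust.

The result has limits. The instance-by-instance comparison is for noiseless evaluations and against methods that give per-task error bars, whereas ATS itself guarantees weighted regret. We make no such claim against a Bayes-optimal policy that certifies nothing. The constants and logarithmic factors are large, and we have not tested the algorithm empirically.

# Appendix

## A Proof of Theorem 1

We start with two lemmas. The first says that a random design is nearly as good, at most points, as any small set of measurements. The second bounds the number of failed audits.

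**Lemma 5.** *Let $g$ be a GP with covariance $\langle\psi(z),\psi(z')\rangle$, let $V$ be a subspace of dimension $N$, and let $\lambda>0$. Put $v(z)=\max\{\operatorname{dist}(\psi(z),V),\lambda\}$. Draw $z_1,\dots,z_{M+1}$ independently from any distribution. Let $s^2$ be the posterior variance after observing $g(z_1),\dots,g(z_M)$ with independent Gaussian noise of variance at most $\lambda^2$. Then*

$$
\mathbb P\big(s(z_{M+1})^2>7v(z_{M+1})^2\big)\le\frac{2N}{M+1}.
$$

**Proof.** Fix the points and put $Y_t=g(z_t)/v(z_t)+\xi_t$, with independent standard normal $\xi_t$. Call $t$ *bad* if the variance of $Y_t$ given all the other $Y$'s exceeds 8. Adding noise can only increase posterior variance, so the event in the lemma implies that $M+1$ is bad. By exchangeability, it suffices to show that the number $q$ of bad indices is at most $2N$.

Suppose $q>N$, and let $G$ be the covariance matrix of the bad $Y_t$. Each diagonal entry of $G^{-1}$ is the reciprocal of the variance of some bad $Y_t$ given the other bad variables. That variance exceeds 8, so $\operatorname{tr}G^{-1}\le q/8$.

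Split each $\psi(z_t)/v(z_t)$ into its components in $V$ and $V^\perp$. This gives $G=G_1+G_2$, where $G_1$ has rank at most $N$, and $G_2$ is the identity plus the Gram matrix of vectors of norm at most 1. Thus $\operatorname{tr}G_2\le2q$.

Choose orthonormal $y_1,\dots,y_{q-N}$ in the kernel of $G_1$. Every unit vector satisfies $(y^\top Gy)(y^\top G^{-1}y)\ge1$. By Cauchy–Schwarz,

$$
(q-N)^2\le\Big(\sum_ty_t^\top G_2y_t\Big)\Big(\sum_ty_t^\top G^{-1}y_t\Big)\le\frac{q^2}{4}.
$$

Hence $q\le2N$. ∎

**Lemma 6.** *In an attempt, suppose that some $J$ models are never refuted and together label comparisons of $\pi$-probability at least $7/8$. Then the vote is always feasible, and at most $4J\log K$ audits end in a refutation.*

**Proof.** The indicator vector of these models is always feasible. Its objective value is $J\log K-J+1\le J\log K$. Since $F\ge0$, it suffices to show that each refutation raises the minimum by at least $1/4$.

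Let $w$ and $w'$ be consecutive minimizers. The earlier feasible set is convex and contains $w'$. The derivative of $F$ at $w$ toward $w'$ is therefore nonnegative. In particular, $w_j=0$ implies $w'_j=0$, since otherwise this derivative would be $-\infty$. Summing over the support of $w$,

$$
F(w')-F(w)=\sum_j\Big[w_j'\log\frac{w_j'}{w_j}-w_j'+w_j\Big]+\sum_j(w_j'-w_j)\log(Kw_j).
$$

The second sum is that derivative. Every term of the first sum is nonnegative, and it equals $w_j$ when model $j$ has just been removed. A refuted label was the majority of a total weight of at least $1/2$, so the removed weight is at least $1/4$. ∎

**Proof** (Theorem 1). We proceed in six steps. Write $p_u=\eta/\tau_u$.

**Step 1: number of rounds.** The voting constraint gives $\pi\{W<1/2\}\le1/4$, so the returned labels cover $\pi$-probability at least $3/4$. Consider

$$
\Psi=\sum_{x\text{ open}}\omega(x)\big(1+\log|\mathcal A_x|\big).
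$$

If a fraction $\theta$ of a task's list is labeled, its term falls by at least $\theta\,\omega(x)$. Indeed, either the task closes, or the logarithm falls by $-\log(1-\theta)\ge\theta$. Each round therefore reduces $\Psi$ by at least

$$
\tfrac34\,\omega(\text{open})\ge\frac{3\Psi}{4(1+\log|\mathcal A|)}.
$$

Initially $\Psi\le1+\log|\mathcal A|$, and the level has ended once $\Psi\le\epsilon/(4H)$. So each level has at most $\rho$ rounds.

**Step 2: good events.** For a labeling at level $i$, with $\tau=\tau_i$, consider the conditions

$$
\omega\{x:\text{the action that would be promoted has }g<3\tau/8-\tau_u/4\}\le p_u\qquad(u\le i), \tag{4}
$$

$$
\mathbb P\big(a^\circ\text{ would be deleted from }\mathcal A_x\text{ and }g(x,a^\circ)>3\tau/4\big)\le p_i. \tag{5}
$$

In (5), $x\sim\omega$ and $a^\circ$ is the output of a fresh solver call on $(x,\tau/8)$. We use four events. Only the last two involve a fitting patchwork.

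*(E1) Every test at scale $u$ is accurate to $\tau_u/8$, and every average in the exhaustive fallback is accurate to $\epsilon/2$.* By the Gaussian tail bound, each fails with probability at most $2e^{-\Lambda}$.

*(E2) Whenever a condition in (4) or (5) fails, a completed audit draws a witness to that failure.* The chance of missing at scale $u$ is at most $(1-p_u)^{\Lambda/p_u}\le e^{-\Lambda}$.

*(E3) Whenever a patchwork model predicts, $|g-m|\le\beta s$.* For prior models, the regions are independent and all choices depend on $f$ only through past evaluations. Given the past, $g(z)$ is therefore exactly $N(m,s^2)$.

For norm models, put $\psi(x,a)=\phi(x,a)-\phi(x,h(x))$. The posterior mean combines the centered fresh observations at points $z_t$ with coefficients $c_t$ such that

$$
s^2=\Big\|\psi-\sum_tc_t\phi(z_t)\Big\|^2+\sigma^2\sum_tc_t^2 .
$$

These coefficients are independent of the fresh noise. The bias is thus at most $s$, and the noise term is Gaussian with variance at most $s^2$. For either kind of model, each prediction fails with probability at most $2e^{-\Lambda}$.

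For the last event, fix at each level a subspace $V$ attaining $N=\mathsf C(\tau,\epsilon'/\tau)$. Let $s(z)$ be the standard deviation computed by the patchwork model whose region contains $z$.

*(E4) In every attempt with $M\ge64N\lceil2\Lambda\rceil$,*

$$
s(z)\le\sqrt7\,\max\{\operatorname{dist}(\psi(z),V),\ \tau/B\} \tag{6}
$$

*outside a set of $\pi$-probability at most $1/16$.* To see this, condition on $f$ and the past, which fixes $V$ and $\pi$. Each averaged observation has noise variance $2\sigma^2/r\le(\tau/B)^2$. By Lemma 5 and Markov's inequality, a group of $64N$ samples achieves the claim with probability at least $1/2$. There are $\lceil2\Lambda\rceil$ independent groups, and more data only reduce variances. The failure probability is at most $e^{-\Lambda}$.

It remains to count the events. Every attempt and every test uses an evaluation, and every audit either contains a test or ends an attempt. Since $T_0\le C\Lambda e^{2L}$, there are at most $C\Lambda e^{3L}$ individual events. For $C_0$ large enough, they all hold with probability at least $1-\delta$. We assume this from now on.

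By (E1), every witness in (E2) is refuted. Hence all returned labelings satisfy (4) and (5).

**Step 3: spoiled tasks.** Call a task *spoiled at level $i$* if its incumbent has gap at most $\tau_i$ at the start of the level, the task is closed during the level, and the resulting gap exceeds $\tau_{i+1}$.

A task spoiled by promotion has $g<\tau/8$. By (4) with $u=i$, such tasks have weight at most $\rho p_i$.

A task spoiled by emptying its list has incumbent gap greater than $7\tau/8$. With probability at least $1/2$, the solver returns an action with $g>3\tau/4$ on this task. That action was deleted in some round of the level. Summing (5) over the rounds shows that such tasks have weight at most $2\rho p_i$. Therefore

$$
\omega(\text{spoiled at level }i)\le3\rho p_i. \tag{7}
$$

**Step 4: correctness.** The fallback is correct by (E1), so suppose it is not used. A promotion increases a task's gap by at most $D=\max(-g,0)\le1$. Put $D=0$ for tasks that are not promoted. In a round at level $i$,

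$$
D\le\tau_i\,\mathbf 1\{D>0\}+\sum_{u<i}\tau_u\,\mathbf 1\{D>\tau_{u+1}\}.
$$

By (4), each term has $\omega$-mean at most $\eta$. The total increase over all rounds is thus at most $H^2\rho\eta$.

A task that is never spoiled or retired ends with gap at most $\tau_H$. A task first spoiled or retired at level $i$ ends with gap at most $\tau_i$ plus its increases. Hence

$$
R(h)\le\frac\epsilon4+\sum_{i<H}\tau_i\Big(\frac{\epsilon}{4H\tau_i}+3\rho p_i\Big)+H^2\rho\eta\le\frac\epsilon2+4H^2\rho\eta\le\epsilon .
$$

This used only (E1) and (E2), so it proves (a).

**Step 5: the patchwork labels most comparisons.** By (E3), a patchwork model says $+$ only if $g\ge3\tau/8$, and says $-$ only if $g\le\tau/2$. By (E1), it is never refuted.

Consider a round at level $i$. Call an open task *good* if $\Delta(x,h(x))\le\tau$ and $e_V(x)\le\tau$. An open task that violates the first inequality was spoiled at an earlier level. By (7), such tasks have weight at most

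$$
3\rho\sum_{u<i}p_u\le21\rho p_i\le\epsilon'/\tau .
$$

Tasks that violate the second inequality have weight at most $\epsilon'/\tau$ by the choice of $V$. The open tasks have weight greater than $32\epsilon'/\tau$, so good tasks have $\pi$-probability at least $15/16$.

Take a comparison in a good task that satisfies (6). Since $\Delta(x,a)=\Delta(x,h(x))-g$,

$$
B\operatorname{dist}(\psi,V)\le\tau+\Delta(x,a)+\Delta(x,h(x))\le3\tau-g .
$$

Also $g\le\tau$, so $3\tau-g\ge2\tau$. Thus (6) gives $s\le\sqrt7\,(3\tau-g)/B$.

Suppose the patchwork model abstains. Then $[m-\beta s,m+\beta s]$ contains $3\tau/8$ and $\tau/2$, and by (E3) it contains $g$. So $2\beta s\ge\tau/8$ and $2\beta s\ge\tau/2-g$. It follows that

$$
3\tau-g=\Big(\frac\tau2-g\Big)+20\cdot\frac\tau8\le42\beta s\le\frac{42\sqrt7}{112}\,(3\tau-g).
$$

This is impossible, because $42\sqrt7<112$. By (E4), the patchwork therefore labels $\pi$-probability at least $7/8$ whenever $M\ge64N\lceil2\Lambda\rceil$.

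**Step 6: cost.** We have $1/\eta=O(L^4/\epsilon)$, and the $\tau_u$ form a geometric sequence in $[\epsilon/4,1]$. One audit thus costs at most

$$
\frac{C\Lambda}{\eta}\Big[\tau S(\tau/8)+\sum_{u\le i}\Big(\tau_u+\frac{\sigma^2\Lambda}{\tau_u}\Big)\Big]\le CL^6\,\mathsf S .
$$

By Step 5 and Lemma 6, an attempt returns labels as soon as

$$
M\ge64N\lceil2\Lambda\rceil\qquad\text{and}\qquad2rM\ge(1+4J\log K)\,CL^6\,\mathsf S .
$$

An attempt costs at most $4rM$ evaluations, and $M$ doubles between attempts. Since $r\le CL(1+\sigma^2/\tau^2)\le CL\,\mathsf S$, a round costs at most

$$
CL^2(1+\sigma^2/\tau^2)N+CL^6(1+J\log K)\,\mathsf S .
$$

There are at most $H\rho=O(L^3)$ rounds, and the fallback at most doubles the total. This proves (1). Equation (2) follows from $\mathsf C(\tau,\epsilon'/\tau)\le\mathsf C(\epsilon')$. ∎

## B Proofs of the Lower Bounds

**Proof** (Theorem 2). Let $V$ be the span of the measurements. Write $g=f(x,a)-f(x,h(x))$ and $s=s_V(x;a,h(x))$. It suffices to show that

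$$
g+Bs\le b(x)\qquad\text{for all }x,a. \tag{8}
$$

Indeed, $g\ge-\Delta(x,a)$, so (8) gives $Bs\le b(x)+\Delta(x,a)$. The triangle inequality then gives $e_V(x)\le2b(x)$, and hence $\dim V\ge\mathsf C(\alpha)$.

(a) Let $\bar\Phi$ be the standard normal tail. Since $B^2=O(L)$, we can choose $C$ so that $e^{-CL}\le\delta\,\bar\Phi(2B)$. By Markov's inequality, with probability at least $1-\delta$ the posterior probability of an invalid bar is at most $\bar\Phi(2B)$. Given the data and the method's randomness, each $g$ has a law $N(m,s^2)$. On this event, then, $m+2Bs\le b(x)$ for all $x,a$. Moreover, $g\le m+Bs$ for all $x,a$ with probability at least $1-|\mathcal X||\mathcal A|\bar\Phi(B)\ge1-\delta$. Together these give (8).

(b) Fix $x,a$. If $s=0$, then (8) follows from validity at $f$. Otherwise, project $\phi(x,a)-\phi(x,h(x))$ onto $V^\perp$, and rescale the result to a function $u$ of norm $B$. The method receives the same answers on $f+u$ as on $f$, so it returns the same output. Validity at $f+u$ gives (8). ∎

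For Theorem 3 we use a standard needle-in-a-haystack argument.

**Lemma 7.** *Take $q$ groups of $m$ equally weighted tasks, with $n\ge2$ actions. Independently in each group, one uniformly random task–action pair, the needle, has reward $\zeta\in(0,1]$. All other rewards are zero. Put $t_0=mn\max\{1/8,\ \sigma^2/(16\zeta^2)\}$. Any algorithm making at most $qt_0/8$ evaluations has regret greater than $\zeta/(8m)$ with probability at least $1/8$.*

**Proof.** Fix a group and condition on the other needles. Interrupt the algorithm before it would exceed $t_0$ evaluations in this group. Let $P_z$ be the law of the interrupted run with the needle at $z$, and let $P_0$ be its law with no needle in the group. Let $t_z$ be the expected number of evaluations of $z$ under $P_0$, so that $\sum_zt_z\le t_0$.

Coupling gives $\mathrm{TV}(P_0,P_z)\le t_z$. If $\sigma>0$, Pinsker's inequality also gives $\mathrm{TV}(P_0,P_z)\le\sqrt{t_z\zeta^2/(4\sigma^2)}$. By the choice of $t_0$, the average over $z$ is at most $1/8$.

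Under $P_0$, the returned policy selects a uniformly random $z$ with probability at most $1/n\le1/2$. So the real run is uninterrupted and selects the needle with probability at most $5/8$. The probability of interruption, averaged over groups, is at most $1/8$.

The fraction $U$ of missed needles therefore has mean at least $1/4$, which implies $\mathbb P(U>1/8)\ge1/8$. The regret equals $\zeta U/m$. ∎

**Proof** (Theorem 3). All models below have mean zero and region $\mathcal X$. We may truncate an algorithm after $T$ evaluations.

(a) Apply Lemma 7 with $(m,\zeta)=(1/(8\epsilon),1)$ or with $(m,\zeta)=(1,8\epsilon)$, whichever gives the larger bound. For each possible reward function $f$, include the rank-one kernel $f(z)f(z')$. Then $f$ has norm 1 under its own kernel, $\mathsf C(0)\le1$, and $K=(m|\mathcal A|)^q$.

(b) Take $m=1/(8\epsilon)$ blocks of $q$ equally weighted tasks. Kernel $j$ is $q$ times the identity on the pairs of block $j$, and zero elsewhere. Then $\mathsf C(0)\le2q$, $K=m$ and $S\equiv2$, so (2) gives the upper bound.

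For the lower bound, choose a block uniformly, and give reward 1 to an independent uniform action in each of its tasks. This function has norm 1. If $T\le qm/2$ and the task sequence is independent of $f$, the expected fraction of unvisited tasks in that block is at least $1/2$. Each unvisited task is answered wrongly with probability $1/2$. So the fraction $U$ of wrong answers in the block has mean at least $1/4$. The regret $U/m$ then exceeds $\epsilon$ with probability at least $1/8$.

(c) Start from Lemma 7 with $m=1$, $n=2$ and $\zeta=8\epsilon$. Put $T_1=q/(4096\epsilon^2)$, and add $K=\lceil100T_1\rceil$ blocks of $q$ tasks of weight zero. Model $j$ consists of the functions that equal $\zeta\theta$ on the weighted tasks, $\theta$ on block $j$, and zero elsewhere. Here $\theta\in\mathbb R^{2q}$, and the squared norm is $\|\theta\|^2/q$. Thus $\mathsf C(0)\le2q$, and every needle configuration extends to a function of norm 1 in each model.

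An algorithm told $j$ can estimate every coordinate of $\theta$ to within $1/16$ using $O(q\log2q)$ evaluations in block $j$. Its regret is then at most $\zeta/8=\epsilon$.

Now let $j$ be uniform and unknown, and let $T\le T_1$. Couple the real run with a run in which all the added blocks have reward zero. The latter run is independent of $j$, so it visits block $j$ with probability at most $T_1/K\le0.01$. If it does not, the two runs agree. By Lemma 7, the real run fails with probability at least $1/8-0.01>0.1$. ∎

## C Allocation Bounds

**Proof** (Corollary 4). Fix $\tau\le1$. Let $V$ be the sum of the subspaces defining $N_Q(t_Q)$, over the sets with $t_Q\le\tau$. On those sets, $e_V\le t_Q\le\tau$. The other sets have total weight at most $\epsilon'/\tau$. Hence

$$
\mathsf C(\tau,\epsilon'/\tau)\le\sum_{Q:\,t_Q\le\tau}N_Q(t_Q),
$$

and $\sigma^2/\tau^2\le\sigma^2/t_Q^2$ in every term. ∎

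**Information gain.** Let $k\le1$ and $\sigma=1$. Choose $t$ points in turn, each of maximal posterior variance, and put $\Sigma=\sum_{l\le t}\phi(z_l)\phi(z_l)^\top$. The selected variances $s_l^2$ are nonincreasing, and

$$
\sum_l\log(1+s_l^2)=\log\det(I+\Sigma)\le2\gamma_t
$$

[Srinivas et al., 2010]. So every final variance $\phi^\top(I+\Sigma)^{-1}\phi$ is at most $C\gamma_t/t$.

Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue greater than 1. Then $\dim V\le3\gamma_t$ and $\operatorname{dist}(\phi,V)^2\le2\phi^\top(I+\Sigma)^{-1}\phi$. Thus $N_{\mathcal X}(\epsilon')\le3\gamma_t$ whenever $\gamma_t/t\le c(\epsilon'/B)^2$.

**Single tasks.** We always have $N_{\{x\}}\le|\mathcal A|$. Give tasks of weight zero the tolerance 2, and give the others

$$
t_x=\frac{\epsilon'\,\omega(x)^{-1/3}}{\sum_y\omega(y)^{2/3}} .
$$

Over the tasks of positive weight, $\sum_xt_x^{-2}=\|\omega\|_{2/3}^2/\epsilon'^2$.

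**Matérn patchworks.** For the Matérn-$\nu$ kernel of lengthscale 1 on the unit cube in $\mathbb R^d$, and any $t\le1$, there are $O(t^{-d/\nu})$ points whose exact observation leaves standard deviation at most $t$ everywhere [Wu and Schaback, 1993].

The box over a region $Q$ with lengthscale $\ell_Q$ is a union of $\omega(Q)\ell_Q^{-d}$ cubes of side $\ell_Q$. Apply the cited bound to each cube, and project the resulting subspace onto the span of the grid's features. This projection does not increase their distances to the subspace. We obtain

$$
N_Q(t)=\widetilde O\big(\omega(Q)\,\ell_Q^{-d}\,t^{-d/\nu}\big).
$$

Put $I=\sum_Q\omega(Q)\ell_Q^{-d/(\kappa+1)}$ and $t_Q=\epsilon'\ell_Q^{-d/(\kappa+1)}/I$. Then

$$
\sum_Q\omega(Q)t_Q=\epsilon'\qquad\text{and}\qquad\sum_Q\omega(Q)\,\ell_Q^{-d}\,t_Q^{-\kappa}=\epsilon'^{-\kappa}I^{\kappa+1}.
$$

Corollary 4 now gives (3).
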